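# Proportional feedback settles matching rates in bounded-degree networks in a time independent of population size and encounter rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents who match repeatedly can regulate how often they match by becoming more or less selective. Gelastopoulos (2026) proved that this feedback leads to a unique equilibrium when two groups with unequal total demand meet uniformly and have independent preferences. We prove convergence on arbitrary finite networks, with correlated preferences and no condition on total demand, and we determine its worst-case rate. Suppose that agents adjust in proportion to the gap from their target matching rate, with a common speed $r$. If the mean target is $\bar c$ and each agent has at most $\Delta\ge2$ potential partners, then the relative error of the matching rates at time $t\ge 2/(r\bar c)$ is at most an absolute constant times $\log\Delta/\log(r\bar ct)$. The bound does not involve the population size, the encounter rates, the preferences or the initial state. It is optimal up to a constant factor for every $\Delta\ge16$ and $r\bar ct\ge\Delta$, even among two-sided networks. We also give a faster rate for independent preferences, and we prove convergence under nonlinear adjustment when pairwise matching rates are strictly increasing.

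## 1 Introduction

On a dating platform or in a market for job interviews, an agent who receives too many matches can raise their standards, and one who receives too few can lower them. Each such change alters the opportunities of others, who then adjust in turn. Gelastopoulos (2026) modeled this feedback and showed that it can make one group highly selective and the other indiscriminate. The main theorem of that paper concerns two groups in which all cross-group pairs meet at the same rate and decide independently. If the total target rates of the groups differ, there is a unique equilibrium, and it attracts every trajectory. No convergence rate is given, and convergence for equal totals is stated without proof.

Real markets are large, and each participant is in contact with a small part of them. Adjustments can then travel along chains of partners and return to where they began. An equilibrium says little about such a market if the time needed to approach it grows with the population, or with the high encounter rates that produce polarization. We ask whether this time can be bounded independently of both.

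We consider markets with the following features:

1. Any finite network of potential partners is allowed, two-sided or not.
2. Encounter rates vary freely between pairs.
3. The evaluations that two agents make of each other may be correlated, in a way that depends on the pair.
4. Agents adjust in proportion to the gap between their target and actual matching rates.

Our main result is that every such market converges, and that its matching rates are within relative error $\varepsilon\le1$ of their limits after time $\Delta^{O(1/\varepsilon)}/(r\bar c)$. Here $\Delta\ge2$ bounds the number of potential partners of an agent, $r$ is the adjustment speed and $\bar c$ is the mean target. For $\Delta\ge16$ and small $\varepsilon$, we construct markets that need time $\Delta^{\Omega(1/\varepsilon)}/(r\bar c)$.

The idea of the proof is to let each agent rank the moments of a time window by how accepting the agent was. If a market keeps moving for long, the rankings of two partners must be nearly opposite, except among moments at which they match at nearly the same rate. We construct a functional of the ranking that detects back-and-forth motion and almost cancels between such partners. Summing it over the network shows that little motion can remain.

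### 1.1 Relation to the literature on matching and monotone dynamics

Qualitative convergence rests on classical ideas. McKenzie (1960) proved stability of price adjustment under weak gross substitutability, using excess demand as a Lyapunov function. Monotonicity together with a conservation law makes a system nonexpansive in the $\ell^1$ norm (Crandall & Tartar, 1980), a principle applied to flow networks by Como, Lovisari, and Savla (2015). Our preliminary lemmas adapt it to matching. Massai, Como, and Fagnani (2019) study flow networks with saturation, where segments of equilibria also occur. Jafarpour, Cisneros-Velarde, and Bullo (2022) and Duvall and Sontag (2024) prove convergence of $\ell^1$-nonexpansive systems under analyticity assumptions. Static equilibria with general monotone matching functions are studied by Galichon, Kominers, and Weber (2015).

Dimension-free rates are known for averaged iterations of nonexpansive maps (Baillon & Bruck, 1996; Cominetti, Soto, & Vaisman, 2014). Applying them to a flow requires rescaling time by a Lipschitz constant, which here grows with the encounter rates. For independent preferences one can use the convex potential of matrix scaling (see Idel, 2016), as we do in Proposition 2.4, but that argument does not extend to correlated preferences. To our knowledge, the bound that is free of both population size and encounter rates is new, as is the matching lower bound.

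## 2 Main results

### 2.1 Model description

There are $n$ agents. Agent $i$ has a target matching rate $c_i>0$ and an acceptance level $x_i\in[0,1]$. We write $C=\sum_ic_i$ and $\bar c=C/n$. Distinct agents $i,j$ match at rate
$$\mu_{ij}(x_i,x_j)=\mu_{ji}(x_j,x_i).$$
We assume throughout that each $\mu_{ij}$ is Lipschitz, is non-decreasing in both arguments, and vanishes when either argument is zero.

For example, suppose that $i$ and $j$ meet at rate $K_{ij}$. At each meeting they draw scores $\xi,\xi'\in[0,1]$, and each accepts if their score is at most their acceptance level. Then
$$\mu_{ij}(x_i,x_j)=K_{ij}\Pr(\xi\le x_i,\ \xi'\le x_j).\tag{1}$$
Any pair-specific joint law with bounded marginal densities is allowed.

Agents $i,j$ are *potential partners*, or form an *edge*, if $\mu_{ij}\not\equiv0$. The *degree* of an agent is their number of potential partners. The network is *two-sided* if this graph is bipartite. The matching rate of agent $i$ is $m_i(x)=\sum_{j\ne i}\mu_{ij}(x_i,x_j)$, and the dynamics are
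$$\frac{dx_i}{dt}=r\,v_i(x),\qquad v_i(x)=\begin{cases}c_i-m_i(x),&x_i<1,\\ \min\{c_i-m_i(x),0\},&x_i=1,\end{cases}\tag{2}$$
where $r>0$. An *equilibrium* is a point at which $v=0$.

The system in Theorem 2.1 of Gelastopoulos (2026) is the case of a complete bipartite graph with $\mu_{ij}=Kx_ix_j$. That paper's extension with attractiveness factors is also a special case.

### 2.2 Analytical results

**Theorem 2.1 (Convergence and uniform rate).** *Every trajectory of (2) converges to an equilibrium, and all equilibria have the same matching rates $\hat m_1,\dots,\hat m_n$. There is an absolute constant $A\ge1$ such that, if all degrees are at most $\Delta$, where $\Delta\ge2$, then every trajectory satisfies*
$$\mathcal E(t):=\frac{\sum_i|m_i(x(t))-\hat m_i|}{\sum_ic_i}\ \le\ A\,\frac{\log\Delta}{\log(r\bar ct)}\qquad\text{whenever } r\bar ct\ge2.$$

The rate concerns matching rates because acceptance levels admit no uniform rate. Already with two agents, $x_1-x_2$ moves at speed $r|c_1-c_2|$ until one of them reaches level $1$, and this speed can be arbitrarily small.

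The next result shows that both logarithms are needed.

**Theorem 2.2 (Optimality).** *There is an absolute constant $a>0$ with the following property. For all $\Delta\ge16$, $T\ge\Delta$ and $r>0$, there is a two-sided network of the form (1), with degrees at most $\Delta$ and targets in $\{1/2,1\}$, in which some trajectory satisfies*
$$\mathcal E(t)\ \ge\ a\,\frac{\log\Delta}{\log T}$$
*at a time $t$ with $r\bar ct\ge T$.*

Taking $T=\Delta$ shows that, without a restriction on degrees, no bound that depends only on $r\bar ct$ can tend to zero.

The estimate behind Theorem 2.1 also bounds the time at which non-selective behavior appears.

**Corollary 2.3 (Onset of non-selectivity).** *Consider a two-sided network with degrees at most $\Delta$, where $\Delta\ge2$. Suppose that the total target of one side exceeds that of the other by $\delta C>0$. Whenever $r\bar ct\ge\Delta^{A/\delta}$, the agents of the first side with $x_i(t)=1$ have total target at least $\delta C/2$.*

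For independent preferences there is a faster rate. It holds for any degrees and depends logarithmically on the ratios of encounter rates to targets.

**Proposition 2.4 (Independent preferences).** *If $\mu_{ij}=K_{ij}x_ix_j$ for all pairs, then for every $t>0$,*
$$\mathcal E(t)\le\frac{8\lambda}{r\bar ct},\qquad\text{where }\ \lambda=\max_i\log\left(1+\frac{\sum_jK_{ij}+2/(rt)}{c_i}\right).$$

### 2.3 Extension with nonlinear adjustment

The convergence proof of Gelastopoulos (2026) also covers rules in which $r(c_i-m_i)$ is replaced by $g_i(m_i)$. Here $g_i$ is Lipschitz, positive below $c_i$ and negative above $c_i$. We call such rules *admissible*. They all have the same equilibria as (2).

**Proposition 2.5 (Uniqueness and nonlinear rules).** *Suppose that the network is connected and that, on every edge, $\mu_{ij}$ is strictly increasing in each argument when the other is positive. Under any admissible rule, every trajectory converges to an equilibrium. The equilibrium is unique, except possibly when the network is two-sided and its sides have equal total targets.*

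This contains the earlier theorem, with its full class of rules, and proves convergence in the balanced case excluded there.

## 3 Proofs of mathematical results

We rescale time so that $r=1$. We write $\|\cdot\|$ for the $\ell^1$ norm on $\mathbb R^n$, $|S|$ for the Lebesgue measure of a set $S\subset\mathbb R$, and $\lesssim$ for an inequality up to an absolute constant.

### 3.1 Preliminaries

Equation (2) is the projection of a Lipschitz vector field on the cube $[0,1]^n$, and so is its version for any admissible rule. Each initial state therefore has a unique absolutely continuous forward solution (Nagurney & Zhang, 1996, Theorem 2.5).

Put $\sigma(x)=\|v(x)\|$. This function is lower semicontinuous and vanishes exactly at equilibria. We can write
$$v_i=c_i-k_i-m_i,\qquad\text{where } k_i=(c_i-m_i)^+\,\mathbf 1\{x_i=1\}\in[0,c_i].\tag{3}$$
For two states $x,x'$, let $s_i=\operatorname{sgn}(x_i-x_i')$ and define
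$$D_{ij}(x,x')=(s_i+s_j)\big[\mu_{ij}(x_i,x_j)-\mu_{ij}(x_i',x_j')\big],\qquad D=\sum_{i<j}D_{ij}.$$

**Lemma 3.1.**

1. *$D_{ij}\ge0$. If $s_is_j\ge0$, then $D_{ij}\ge|\mu_{ij}(x_i,x_j)-\mu_{ij}(x_i',x_j')|$.*
2. *$D=\sum_is_i(m_i(x)-m_i(x'))\le-\sum_is_i(v_i(x)-v_i(x'))$.*
3. *$\|m(x)-m(x')\|\le2\sigma(x)+2\sigma(x')$.*

*Proof.* Part 1 follows from monotonicity. The equality in part 2 follows by collecting the two terms of each edge.

Put $e_i=s_i(m_i(x)-m_i(x'))$. If $x_i\ne x_i'$, then $k_i$ vanishes at the state with the smaller $i$-th coordinate. Hence $e_i\le-s_i(v_i(x)-v_i(x'))$, which completes part 2.

For part 3, whenever $x_i=x_i'$, redefine $s_i\in\{-1,1\}$ so that $e_i\le0$. Every edge term remains non-negative, so $\sum_ie_i\ge0$. Therefore
$$\|m(x)-m(x')\|=\sum_i|e_i|\le2\sum_ie_i^+\le2\sigma(x)+2\sigma(x').\qquad\square$$

Along a trajectory we abbreviate $\sigma(x(t))$ to $\sigma(t)$, and similarly for $m_i$ and $\mu_{ij}$.

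**Lemma 3.2.**

1. *Any two trajectories of (2) satisfy $\frac d{dt}\|x-x'\|\le-D(x,x')$ almost everywhere.*
2. *$\sigma(t)$ is non-increasing.*
3. *For $t\ge1/\bar c$,*
$$\sigma(t)\le3C,\qquad\sum_im_i(t)\le4C,\qquad\mu_{ij}(t)\le M_{ij}:=c_i+c_j+\bar c.$$

*Proof.* Part 1 follows from Lemma 3.1(2).

For part 2, we first check that $v_i(x(t))$ is right-continuous. The function $v_i$ can be discontinuous only where $x_i=1$ and $m_i<c_i$. From such a state, $x_i$ stays at $1$ and $v_i$ stays at $0$ for a positive time. Thus $\sigma(t)=\lim_{\ell\downarrow0}\|x(t+\ell)-x(t)\|/\ell$ for every $t$. Each of these quotients is non-increasing in $t$ by part 1.

For part 3, we have $|v_i|=2v_i^+-v_i\le2c_i-v_i$. Summing and integrating gives $t\sigma(t)\le2Ct+n$, which proves the first bound. The second follows from $m_i\le c_i+|v_i|$.

Finally, suppose that $\mu_{ij}(t)>\max\{c_i,c_j\}$. While this inequality holds, both $x_i$ and $x_j$ decrease, so $\mu_{ij}$ does not increase. Going backward in time, we find that $\mu_{ij}\ge\mu_{ij}(t)$ throughout $[0,t]$. Then $1\ge x_i(0)-x_i(t)\ge t(\mu_{ij}(t)-c_i)$, which gives the third bound. $\square$

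### 3.2 Rankings of time

Let $I=[0,1]$. A *ranking* is a measurable map $y:I\to I$ that preserves Lebesgue measure. Fix $0<h\le1/4$, put $\Lambda=2\log(1/h)$, and define
$$H(z)=\frac1\Lambda\left(\frac1{\max\{|z|,h^3\}}-\frac1{h^2}\right)^+.$$
This is an even Lipschitz probability density supported on $[-h^2,h^2]$. Almost everywhere,
$$|H'(z)|\le\min\{h^{-6},\ \Lambda^{-1}z^{-2}\}.\tag{4}$$
For a ranking $y$ and a bounded measurable function $f$ on $I$, define
$$S_yf(b)=\int_IH(b-y(s))f(s)\,ds,\qquad\tau_y(t)=\frac1h\int_{I\cap[t,t+h]}\operatorname{sgn}(y(u)-y(t))\,du,$$
$$\Psi_y(f)=\int_I\tau_y(t)\,\big[f(t)-S_yf(y(t))\big]\,dt.$$
The factor $\tau_y\in[-1,1]$ records whether the rank is about to rise or fall. The bracket compares $f$ with its values at times of similar rank. The functional $\Psi_y$ is linear, and $\Psi_{1-y}=-\Psi_y$.

The first lemma shows that $\Psi_y$ detects motion that is later undone.

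**Lemma 3.3.** *Let $X:I\to\mathbb R$ be Lipschitz, and let $y$ be a ranking such that $X(s)<X(t)$ implies $y(s)\le y(t)$. Then*
$$\Psi_y(X')\ge\frac1h\int_0^{1-h}|X(s+h)-X(s)|\,ds-|X(1)-X(0)|.$$

*Proof.* Only countably many level sets of $X$ have positive measure, and $X'=0$ almost everywhere on each. So, for almost every $t$ with $X'(t)\ne0$, the level set through $t$ is null. For such $t$ we have $y(t)=F(X(t))$, where $F(\xi)=|\{X<\xi\}|$. We also have $\operatorname{sgn}(y(u)-y(t))=\operatorname{sgn}(X(u)-X(t))$ for almost every $u$. By Fubini's theorem,
$$\int_I\tau_yX'=\frac1h\int_0^1\!\int_{(u-h)^+}^u\operatorname{sgn}(X(u)-X(t))X'(t)\,dt\,du=\frac1h\int_0^1\big|X(u)-X((u-h)^+)\big|\,du.$$
Next, $G=S_y\tau_y$ satisfies $|G|\le1$. Since $H$ is even,
$$\int_I\tau_y(t)\,S_yX'(y(t))\,dt=\int_IG(F(X(s)))X'(s)\,ds=\int_{X(0)}^{X(1)}G(F(\xi))\,d\xi\le|X(1)-X(0)|.$$
Subtracting proves the lemma. $\square$

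Two times $s,t$ are *discordant* for rankings $y,\tilde y$ if $(y(s)-y(t))(\tilde y(s)-\tilde y(t))<0$. The next lemma is the central estimate. The two rankings may be far apart, provided that $f$ takes similar values at discordant times.

**Lemma 3.4.** *Let $y,\tilde y$ be rankings, let $0\le f\le M$, and let $\Delta\ge2$. Put $\delta(s,t)=|f(s)-f(t)|$ for discordant $s,t$, and $\delta(s,t)=0$ otherwise. With $d=\iint_{I^2}\delta$,*
$$|\Psi_y(f)-\Psi_{\tilde y}(f)|\lesssim\frac{\log\Delta\int_If+M/\Delta}{\log(1/h)}+hM+h^{-6}\sqrt{Md}.$$

*Proof.* Write $g=S_yf$ and $\tilde g=S_{\tilde y}f$. Both take values in $[0,M]$. We have
$$\Psi_y(f)-\Psi_{\tilde y}(f)=\int_I(\tau_y-\tau_{\tilde y})(f-g\circ y)+\int_I\tau_{\tilde y}\,(\tilde g\circ\tilde y-g\circ y).$$
Its absolute value is therefore at most $E_1+E_2+E_3$, where
$$E_1=\frac2h\iint_{t,u\text{ discordant}}|f(t)-g(y(t))|\,dt\,du,\qquad E_2=\sup|g-\tilde g|,\qquad E_3=\int_I|g\circ y-g\circ\tilde y|.$$

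*Estimate of $E_1$.* Fix $u$, and let $W_u$ be the set of times discordant with $u$. Discard the portions of $W_u$ of measure $2h^2$ on which $y$ is lowest and highest. If $|W_u|\le4h^2$, discard all of $W_u$. The discarded times contribute at most $8hM$ to $E_1$.

A remaining time $t$ has $y(t)\in[2h^2,1-2h^2]$, so
$$|f(t)-g(y(t))|\le\int_IH(y(t)-y(s))\,|f(t)-f(s)|\,ds.$$
Consider $s$ with $|y(s)-y(t)|\le h^2$ and $y(s)\ne y(u)$. The set $W_u$ has measure at least $h^2$ on each side of $s$ in the ranking $y$. Hence, for a set of $w\in W_u$ of measure at least $h^2$, the rank $y(s)$ lies strictly between $y(w)$ and $y(u)$. Since $w,u$ are discordant, $s$ is discordant with at least one of them. In either case,
$$|f(s)-f(u)|\le\delta(s,u)+\delta(s,w)+\delta(w,u).$$
Averaging over these $w$ gives
$$|f(t)-f(s)|\le\delta(t,u)+\delta(s,u)+h^{-2}\int_I\big[\delta(s,w)+\delta(w,u)\big]\,dw.$$
We integrate this against $H(y(t)-y(s))\,ds\,dt\,du$. The kernel has integral at most $1$ in each of $s$ and $t$, so the result is at most $2d+2h^{-2}d$. Thus
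$$E_1\le8hM+8h^{-3}d.$$

*Estimate of $E_2$.* For $b\in I$, let
$$P_b=\{y<b<\tilde y\},\qquad Q_b=\{\tilde y<b<y\}.$$
These sets have the same measure $\beta(b)\le\min\{b,1-b\}$, because both rankings preserve measure. Every pair in $P_b\times Q_b$ is discordant. When $\beta(b)>0$, it follows that
$$\Big|\int_{P_b}f-\int_{Q_b}f\Big|\le\min\{M\beta(b),\ d/\beta(b)\}\le\sqrt{Md}.$$
The fundamental theorem of calculus and Fubini's theorem give
$$g(z)-\tilde g(z)=\int_IH'(z-b)\Big[\int_{P_b}f-\int_{Q_b}f\Big]\,db.$$
By (4), $E_2\le h^{-6}\sqrt{Md}$.

*Estimate of $E_3$.* In the same way,
$$E_3\le2\int_I\beta(b)\,|g'(b)|\,db.$$
Fix $b$ with $\beta=\beta(b)>0$, and let $B=\{|y-b|\le\beta/2\}$, a set of measure $\beta$. We show that $f$ is nearly constant on $B$.

The sets $P=P_b\setminus B$ and $Q=Q_b\setminus B$ each have measure at least $\beta/2$. The averages $f_P,f_Q$ of $f$ on them therefore satisfy $|f_P-f_Q|\le4d/\beta^2$. A time $s\in B$ is discordant with all of $P$ if $\tilde y(s)\le b$, and with all of $Q$ otherwise. Consequently,
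$$\int_B|f-f_P|\le\frac{2d}\beta+\beta\,|f_P-f_Q|\le\frac{6d}\beta.\tag{5}$$

Let $\rho$ be the density of the image of the measure $f(s)\,ds$ under $y$, extended by zero outside $I$. Then $0\le\rho\le M$ and $\int\rho=\int_If$. Define its maximal function by $\rho^*(b)=\sup_{R>0}\frac1{2R}\int_{b-R}^{b+R}\rho$.

Split the integral $g'(b)=\int_IH'(b-y(s))f(s)\,ds$ over $B$ and its complement. Since $H'$ is odd, we may subtract the constant $f_P$ from $f$ on $B$. By (4) and (5),
$$\beta\,|g'(b)|\le6h^{-6}d+\frac\beta\Lambda\int_{|z|>\beta/2}\frac{\rho(b-z)}{z^2}\,dz\le6h^{-6}d+\frac{8\rho^*(b)}\Lambda.$$
The last step uses $z^{-2}=\int_{|z|}^\infty2R^{-3}\,dR$.

The Hardy–Littlewood inequality states that $|\{\rho^*>\theta\}|\le3\theta^{-1}\int\rho$ for $\theta>0$ (Stein & Shakarchi, 2005, Chapter 3, Theorem 1.1). Since $\rho^*\le M$, integrating it over $M/\Delta\le\theta\le M$ gives
$$\int_I\rho^*\le M/\Delta+3\log\Delta\int_If.$$
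Hence $E_3\le12h^{-6}d+16\Lambda^{-1}\big(M/\Delta+3\log\Delta\int_If\big)$.

Adding the three estimates and using $d\le\sqrt{Md}$, which holds because $d\le M$, completes the proof. $\square$

### 3.3 Global convergence and its rate

Assume that all degrees are at most $\Delta$, where $\Delta\ge2$. Fix a trajectory and a time $T\ge1/\bar c$. The average speed measured at time scale $\ell$ is
$$\omega(\ell)=\frac1T\int_T^{2T}\frac{\|x(t+\ell)-x(t)\|}\ell\,dt.$$
By Lemma 3.2, the integrand is at most $3C$, and
$$\omega(\ell)\le\frac n\ell,\qquad\lim_{\ell\downarrow0}\omega(\ell)=\frac1T\int_T^{2T}\sigma\ \ge\ \sigma(2T).\tag{6}$$
We show that little additional motion becomes visible when the scale is refined.

**Lemma 3.5.** *For $0<h\le\Delta^{-2}$,*
$$\omega(h^{15}T)-\omega(h^{14}T)\lesssim\frac{C\log\Delta}{\log(1/h)}.$$

*Proof.* Put $\ell=h^{14}T$ and fix $t\in[T,2T]$. We regard $x_i,v_i,k_i,m_i,\mu_{ij}$ as functions of $s\in I$ by evaluating them at time $t+\ell s$.

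Let $z_i=x_i+k_i$, so that $x_i=\min\{z_i,1\}$ and $k_i=(z_i-1)^+$. Define
$$y_i(s)=|\{u\in I:z_i(u)<z_i(s)\}|+|\{u\in[0,s]:z_i(u)=z_i(s)\}|.$$
This map preserves measure, and $z_i=z_i^*\circ y_i$ almost everywhere, where $z_i^*$ is the non-decreasing rearrangement of $z_i$ (Ryff, 1970). Lemma 3.3 applies to $y_i$ and $X=x_i/\ell$, whose derivative in $s$ is $v_i$. Summing over agents gives
$$\int_0^{1-h}\frac{\|x(t+\ell s+h\ell)-x(t+\ell s)\|}{h\ell}\,ds-\frac{\|x(t+\ell)-x(t)\|}\ell\le\sum_i\Psi_{y_i}(v_i).\tag{7}$$
By (3) and $\Psi_{1-y}=-\Psi_y$, the right-hand side equals
$$\sum_i\Psi_{y_i}(c_i-k_i)-\sum_{\text{edges }i<j}\big[\Psi_{y_i}(\mu_{ij})-\Psi_{1-y_j}(\mu_{ij})\big].$$

For the first sum, $c_i-k_i=\phi_i\circ y_i$ almost everywhere, with $\phi_i:I\to[0,c_i]$ monotone. Extended by zero, $\phi_i$ has total variation at most $2c_i$. Thus
$$|\Psi_{y_i}(c_i-k_i)|\le\int|\phi_i-H*\phi_i|\le2h^2c_i.$$

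For the second sum, apply Lemma 3.4 to each edge with $f=\mu_{ij}$ and $M=M_{ij}$, and call the resulting double integral $d_{ij}$. If two times are discordant for $y_i$ and $1-y_j$, then $x_i$ and $x_j$ change weakly in the same direction between them. Lemma 3.1(1) gives
$$\sum_{\text{edges}}d_{ij}\le\mathcal D(t):=\iint_{I^2}D\big(x(t+\ell s),x(t+\ell u)\big)\,ds\,du.$$
The degree bound gives $\sum_{\text{edges}}M_{ij}\le2\Delta C$, and Lemma 3.2(3) gives $\sum_{\text{edges}}\int_I\mu_{ij}\le2C$. By the Cauchy–Schwarz inequality, the left-hand side of (7) is therefore
$$\lesssim\frac{C\log\Delta}{\log(1/h)}+h\Delta C+h^{-6}\sqrt{\Delta C\,\mathcal D(t)}.\tag{8}$$

We now average over $t\in[T,2T]$. Lemma 3.2(1), applied to two time shifts of the trajectory, yields
$$\frac1T\int_T^{2T}\mathcal D(t)\,dt\le\frac1T\iint_{I^2}\|x(T+\ell s)-x(T+\ell u)\|\,ds\,du\le\frac{3C\ell}T=3Ch^{14}.$$
By Jensen's inequality, the last term of (8) has average $\lesssim h\Delta C$. The average of the left-hand side of (7) is at least
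$$(1-h)\big(\omega(h\ell)-3C\ell/T\big)-\omega(\ell)\ge\omega(h\ell)-\omega(\ell)-6Ch.$$
Since $h\Delta\le\sqrt h\le1/\log(1/h)$, the lemma follows. $\square$

*Proof of Theorem 2.1.* We first show that, for an absolute constant $A\ge1$,
$$\sigma(t)\le\frac A2\,\frac{C\log\Delta}{\log(\bar ct)}\qquad\text{whenever }\bar ct\ge2.\tag{9}$$
If $\bar ct<2\Delta^{30}$, this follows from $\sigma(t)\le3C$. Otherwise put
$$T=t/2,\qquad h_0=(\bar cT)^{-1/15}\le\Delta^{-2},\qquad h_{k+1}=h_k^{15/14}.$$
Since $h_k^{15}=h_{k+1}^{14}$, the inequalities of Lemma 3.5 telescope. Together with (6), they give
$$\sigma(t)\lesssim\frac n{h_0^{14}T}+\sum_{k\ge0}\frac{C\log\Delta}{\log(1/h_k)}=Ch_0+\frac{15\,C\log\Delta}{\log(1/h_0)}.$$
This proves (9).

Every finite network has some degree bound, so $\sigma(t)\to0$. By lower semicontinuity, any limit point $\hat x$ of the trajectory is an equilibrium. The distance $\|x(t)-\hat x\|$ is non-increasing by Lemma 3.2(1), so $x(t)\to\hat x$. Finally, Lemma 3.1(3) shows that all equilibria have the same matching rates and that $\mathcal E(t)\le2\sigma(t)/C$. $\square$

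*Proof of Corollary 2.3.* Let $V_1$ be the side with the larger total target and $V_2$ the other side. Their total matching rates are equal, so (3) gives
$$\sum_{i\in V_1}k_i=\delta C+\sum_{j\in V_2}k_j-\sum_{i\in V_1}v_i+\sum_{j\in V_2}v_j\ge\delta C-\sigma.$$
At the stated times, $\sigma\le\delta C/2$ by (9). The result follows from $k_i\le c_i\mathbf 1\{x_i=1\}$. $\square$

### 3.4 Networks that settle slowly

*Proof of Theorem 2.2.* Let $q=\lfloor\Delta/8\rfloor\ge2$ and $T'=\lceil2T\rceil$. Let $L$ be the least integer such that
$$N:=q^L\ge240(T'+1).$$
Since $T\ge\Delta$, we have $L+1\lesssim\log T/\log\Delta$.

We build a network together with a path $\tilde x$ of period $1$ that nearly solves (2). Along this path, one level of agents oscillates with large amplitude. The other levels barely move, and serve to switch matches on and off. Each period is divided into *slots* $[u/N,(u+1)/N)$, indexed by $u\in\mathbb Z/N\mathbb Z$.

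*Lines.* A *forward line* with base $\zeta$ lists the slots in the order $\zeta,\zeta+1,\dots$. A *backward line* with base $\zeta$ lists them in the order $\zeta-1,\zeta-2,\dots$.

For $l=-1,0,\dots,L$, family $l$ consists of $N$ lines, labeled $z=0,\dots,N-1$. They are forward if $l$ is even and backward if $l$ is odd. Line $z$ has base $q^l\lfloor z/q^l\rfloor$, which equals $z$ for $l\le0$. Lines with different labels count as different even if their bases agree.

*Agents.* For $0\le l\le L$, level $l$ has $2N$ agents, one starting on each line of families $l-1$ and $l$. Group these lines into *classes* by their labels modulo $q^l$. Within a class, the forward bases run once through a residue class modulo $q^l$, and so do the backward bases.

Each agent makes a list of the slots in $N$ steps. At step $k$, the agent copies the $k$-th entry of their current line. Whenever a forward and a backward line of the same class have listed the same set after $k$ steps, with $0<k<N$, their two agents exchange lines. For a forward base $\zeta$ and a backward base $\zeta'$, this happens exactly when $\zeta'\equiv\zeta+k\pmod N$. It follows that:

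- at each step, each line of the two families carries exactly one agent of level $l$;
- the set listed so far by an agent equals the set listed by their current line, so the agent lists each slot once;
- an agent keeps their initial direction for at most $q^l$ steps, and then reverses every $q^l$ steps.

Level $L+1$ has $N$ agents, one on each line of family $L$, who never change lines. Agents of level $0$ have target $1/2$, and all others have target $1$. Thus $C=2N(L+1)$ and $\bar c\ge1/2$.

*Partners.* Agents $i,j$ of consecutive levels are *paired in slot $u$* if they list $u$ at a step at which they are on the same line. Let $U_{ij}$ be the set of such slots. If $u\in U_{ij}$, the two agents list the same set of slots before $u$.

Every agent of positive level is paired with exactly one agent in every slot. An agent of level $0$ is paired with one agent in each slot copied from a forward line, and with nobody in the other slots. We call these the agent's forward and backward slots.

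To bound the degrees, define the center of a line after $k$ steps as $\zeta+k/2$ if it is forward and $\zeta-k/2$ if it is backward, taken modulo $N$. Two lines have the same center when their agents exchange. Hence the center of the line carrying an agent of level $l\le L$ stays within $q^l/2$ of the agent's starting base.

Paired agents of levels $l$ and $l+1\le L$ therefore have starting bases at distance less than $q^{l+1}$. Their classes also agree modulo $q^l$. Given the agent of level $l$, this leaves $q$ classes, two directions and at most two bases for each. Given the agent of level $l+1$, it leaves one class, two directions and at most $2q$ bases for each. Between levels $L$ and $L+1$, an agent has at most two partners, since each class of level $L$ has two lines. So every agent has at most $8q\le\Delta$ partners. The parity of the level makes the network two-sided.

*The path.* Let $\eta>0$ be small. For an agent $i$ of level $l\ge1$, let $\pi_i(u)$ be the number of slots that $i$ lists before $u$. During slot $u$, set
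$$\tilde x_i=\tfrac12-(-1)^l\eta\,\pi_i(u).$$
For an agent of level $0$, let $k$ be the number of forward slots listed before $u$. During slot $u$, let $\tilde x_i$ traverse the interval
$$\Big[\frac12-\frac{k+1}{2N},\ \frac12-\frac k{2N}\Big]$$
at speed $1/2$, downward if $u$ is forward and upward otherwise.

An agent of level $0$ reverses direction at every step of the listing. If the starting base is $\zeta$, then $\tilde x_i$ falls continuously from time $\zeta/N$ for a duration of at least $(N-1)/(2N)$, and it rises for the rest of the period. Its only jumps are at the two turning points, and each has size at most $1/(2N)$. For small $\eta$, all coordinates of $\tilde x$ lie in $[1/5,4/5]$.

*Matching functions.* Let $\theta_i(u)$ be the infimum of $\tilde x_i$ in slot $u$. Let $\chi$ equal $0$ on $(-\infty,-\eta]$ and $1$ on $[0,\infty)$, and be linear in between. Define
$$\mu_{ij}(x_i,x_j)=\sum_{u\in U_{ij}}\chi(x_i-\theta_i(u))\,\chi(x_j-\theta_j(u)),$$
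and set $\mu_{ij}=0$ for agents who are never paired. These functions have the form (1), with scores drawn from mixtures of uniform laws on small squares.

We evaluate $\mu_{ij}$ along $\tilde x$ during a slot $w$. The term $u=w$, if present, equals $1$. For any other $u\in U_{ij}$, there are two cases.

- Both agents list $w$ before $u$. Then the agent of odd level is at least $\eta$ below their threshold $\theta(u)$, and the term vanishes.
- Both agents list $w$ after $u$. Then the same holds for the agent of even level. If that level is $0$, we must exclude times within $2\eta$ of a slot boundary.

Outside the excluded times, $\mu_{ij}$ is therefore $1$ when $i,j$ are paired and $0$ otherwise. Hence $d\tilde x/dt=v(\tilde x)$ there.

*Comparison with a trajectory.* Let $x$ solve (2) with $x(0)=\tilde x(0)$. By Lemma 3.1(2), $\|x-\tilde x\|$ grows at rate at most $\|v(\tilde x)-d\tilde x/dt\|$ between jumps. At a jump it grows by at most the size of the jump.

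The jumps at level $0$ total at most $2$ per period. The other jumps and the excluded times contribute an amount per period that tends to zero with $\eta$, since $\mu_{ij}\le N$. We fix $\eta$ so small that
$$\|x(t)-\tilde x(t)\|\le3(T'+1)\qquad\text{for }t\le T'+1.$$

At least $N/2$ agents of level $0$ have a starting base with $\zeta/N\in[-1/4,0]$ modulo $1$. Each of their coordinates $\tilde x_i$ falls by $1/10$ during $[T',T'+1/5]$. The sum of their true coordinates therefore falls by at least
$$\frac N{20}-6(T'+1)\ge\frac N{40}.$$
Since $\hat m_i\le c_i$, we have $-dx_i/dt\le(m_i-c_i)^+\le|m_i-\hat m_i|$. So $\|m(x(t))-\hat m\|\ge N/8$ at some $t\in[T',T'+1/5]$. At this time $\bar ct\ge T$, and
$$\mathcal E(t)\ge\frac1{16(L+1)}\gtrsim\frac{\log\Delta}{\log T}.\qquad\square$$

### 3.5 Independent preferences

*Proof of Proposition 2.4.* Put $K_i=\sum_jK_{ij}$. While $x_i<1$, we have $dx_i/dt\ge c_i-K_ix_i$. Comparison with this linear equation, together with $1-e^{-u}\ge u/(1+u)$, gives
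$$x_i(s)\ge\min\Big\{1,\frac{c_i}{K_i+1/s}\Big\}\ge e^{-\lambda}\qquad\text{for }s\ge t/2.$$
The limit $\hat x$ satisfies the same bound. Define
$$\Phi(x)=\sum_{i<j}K_{ij}x_ix_j-\sum_ic_i\log x_i,\qquad\Sigma(s)=\Phi(x(s))-\Phi(\hat x).$$
Almost everywhere, $\Sigma'=-\sum_iv_i^2/x_i\le-\sigma^2/n$. In particular, $\Sigma\ge0$. The function $\Phi$ is convex in the variables $\log x_i$, so for $s\ge t/2$,
$$\Sigma\le\sum_i(v_i+k_i)\log(\hat x_i/x_i)\le\lambda\sigma.$$
Here we used that the logarithm is non-positive whenever $k_i>0$.

It follows that $\Sigma'\le-\Sigma^2/(n\lambda^2)$, and so $\Sigma(3t/4)\le4n\lambda^2/t$. Since $\sigma$ is non-increasing, also $t\sigma(t)^2/(4n)\le\Sigma(3t/4)$. Thus $\sigma(t)\le4n\lambda/t$, and Lemma 3.1(3) completes the proof. $\square$

### 3.6 Uniqueness and nonlinear adjustment

*Proof of Proposition 2.5.* Let $x\ne x'$ be equilibria. Their coordinates are positive, and $m(x)=m(x')$, so $D(x,x')=0$. Strict monotonicity forces $s_j=-s_i$ on every edge. By connectedness, $x$ and $x'$ differ in every coordinate, and the signs $s_i$ split the network into two sides. Every agent is below level $1$ in one of the two equilibria, so $\hat m_i=c_i$ for all $i$. The two sides therefore have equal total targets. This proves the uniqueness claim.

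For convergence we compare upper and lower limits, as Gelastopoulos (2026) does for the two group totals. Let $\Omega$ be the limit set of a trajectory under an admissible rule. Let $\underline x_i$ and $\overline x_i$ be the extreme values of the $i$-th coordinate on $\Omega$. For $p\in\Omega$,
$$p_i=\overline x_i\ \Rightarrow\ m_i(p)\le c_i,\qquad\quad p_i=\underline x_i<1\ \Rightarrow\ m_i(p)\ge c_i.\tag{10}$$
Indeed, suppose that the first implication fails. Velocities are bounded, so before each close approach to $p$ the coordinate $x_i$ decreases for a fixed time at a speed bounded away from zero. This gives a limit point whose $i$-th coordinate exceeds $\overline x_i$, a contradiction. The second implication is proved in the same way, and it also shows that $\underline x_i>0$.

If $\Omega$ is a single point, (10) says that it is an equilibrium. Suppose that $\Omega$ is not a single point, and put
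$$\alpha_i=\sum_j\mu_{ij}(\overline x_i,\underline x_j),\qquad\gamma_i=\sum_j\mu_{ij}(\underline x_i,\overline x_j).$$
If $\underline x_i<\overline x_i$, then (10) gives $\alpha_i\le c_i\le\gamma_i$. Otherwise $\alpha_i\le\gamma_i$ by monotonicity. Since $\sum_i\alpha_i=\sum_i\gamma_i$, we get $\alpha_i=\gamma_i$ for every $i$. By strict monotonicity, if one coordinate converges then so do those of all neighbors. Hence no coordinate converges, and $\alpha_i=c_i=\gamma_i$ for every $i$.

Now (10) shows that a point of $\Omega$ with $p_i=\overline x_i$ has $p_j=\underline x_j$ at every neighbor $j$, and likewise with upper and lower values exchanged. So the network is two-sided, and $\Omega$ contains two equilibria $p,p'$ at opposite corners of the box $\prod_i[\underline x_i,\overline x_i]$. The signs $s_i=\operatorname{sgn}(p_i-p_i')$ are opposite across every edge.

Run the proportional dynamics (2) from $(p+p')/2$, and let $z$ be the limiting equilibrium. By Lemma 3.2(1), it is within $\|p-p'\|/2$ of both $p$ and $p'$. It therefore lies in the box and differs from both corners. Distinct equilibria differ in every coordinate, so $z$ is interior to the box and $m(z)=c$.

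The original trajectory approaches both $p$ and $p'$ at arbitrarily late times. It must therefore enter and later leave the set $\{x:s_i(x_i-z_i)>0\text{ for all }i\}$. At the exit time $x\ne z$, since otherwise the trajectory would stay at $z$. By connectedness, there is then an edge with $x_i=z_i$ and $x_j\ne z_j$. Every neighbor $k$ of $i$ satisfies $s_i(x_k-z_k)\le0$, strictly for $k=j$. Hence $s_i(c_i-m_i(x))>0$, and $s_ix_i$ is strictly increasing near the exit time. This contradicts $s_i(x_i-z_i)>0$ just before it. $\square$

## 4 Discussion

Under proportional adjustment, the worst-case time for matching rates to settle is governed by the number of potential partners per agent. With that number, the mean target and the adjustment speed fixed, the bound is unchanged by adding agents or by making encounters more frequent. In a two-sided market with a fixed relative imbalance, agents holding a fixed share of total demand become non-selective within a time that is bounded in the same way.

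The results have several limits. We have not optimized the constant in Theorem 2.1, so the theorem identifies the worst-case order of decay and is not a numerical forecast. It controls the total error, and a small part of a large market may settle later. The slow networks use finely tuned correlations between evaluations, and Proposition 2.4 shows that independent preferences with moderate ratios of encounter rates to targets give much faster convergence. For nonlinear rules we have proved convergence only under strict monotonicity, and without a rate. It remains open which nonlinear rules admit a bound that is free of both population size and encounter rates.
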